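# Tight Bounds on the Absolute Error of On-line Learning for Cubes and for Functions with a Bounded Mixed Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise-free on-line learning, with the learner charged the sum of its absolute prediction errors. Long showed that, for functions of one variable, a bounded derivative makes learning no easier than a square-integrable one does, up to a constant factor. We extend this lower bound to linear functions on an arbitrary bounded set $X\subseteq\mathbf R^n$. With no limit on the number of trials, a weight vector from the cube $[-1,1]^n$ is as hard to learn, up to a universal constant factor, as one from the best axis-parallel ellipsoid containing the cube. The same holds for the $\ell_q$ ball when $q\ge2$, and fails when $q<2$. For each $1<q\le\infty$, we determine the optimal error for the $\ell_q$ ball on $X$ in terms of Kolmogorov widths, to within a factor depending only on $q$.

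As an application, let $F_{q,d}$ consist of the functions $f(x)=\int_{[0,x]}g$ on $[0,1]^d$ whose mixed derivative $g$ satisfies $\|g\|_q\le1$. For every fixed $d\ge1$ and $1<q\le\infty$, the optimal error over $m$ trials is $\Theta((\log m)^{d-1/2})$.

## 1 Introduction

This paper asks how far a known lower bound on the on-line learning of smooth functions can be pushed. In our model [11, 13], a target $f$ is taken from a known class $F$. On trial $t$, the learner

- is shown an input $x_t$,
- commits to a guess $\hat y_t$, and
- is told $f(x_t)$.

We write $\mathrm{opt}(F,m)$ for the least bound on $\sum_{t=1}^m|\hat y_t-f(x_t)|$ that a learner can guarantee.

Building on work with Kimber [11], Long [13] proved that this quantity is $\Theta(\sqrt{\log m})$ for the functions on $[0,1]$ with $\|f'\|_q\le1$, whenever $2\le q\le\infty$. In terms of the derivative, the class for $q=\infty$ is a cube, and the class for $q=2$ is an ellipsoid around it. His theorem says that the learner gains only a constant factor by knowing that the target lies in the cube. The proof depends on the geometry of the interval. An observation splits the problem into two separate pieces, so the adversary can skip a trial in one piece without affecting the other.

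We show that no such structure is needed, provided that the ellipsoid is chosen to suit the inputs. Let $X\subseteq\mathbf R^n$ be any bounded set. Let $\mathrm{opt}(K,X)$ be the optimal total error, over any number of trials, for the functions $x\mapsto g\cdot x$ on $X$ with $g\in K$. If $B_q$ is the unit $\ell_q$ ball and $2\le q\le\infty$, we prove that

$$\mathrm{opt}(B_q,X)=\Theta\Big(\inf_{E\supseteq B_q}\mathrm{opt}(E,X)\Big).\tag{1}$$

Here $E$ ranges over centered axis-parallel ellipsoids, and the constants do not depend on $n$, $X$ or $q$. In particular, minimum-norm interpolation with suitable fixed coordinate weights is within a universal factor of optimal. We express both sides of (1) in terms of Kolmogorov widths. We also give a formula for $1<q<2$, where (1) is false.

These results yield tight bounds for functions of several variables. Let $F_{q,d}$ be the class of $d$-fold indefinite integrals of functions $g$ on $[0,1]^d$ with $\|g\|_q\le1$. For instance, a distribution function with a bounded density belongs to a multiple of $F_{\infty,d}$. For fixed $d$ and $1<q\le\infty$, we prove that

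$$\mathrm{opt}(F_{q,d},m)=\Theta\big((\log m)^{d-1/2}\big).\tag{2}$$

The $d$-fold product of Long's dyadic construction has about $(\log m)^d$ stages, which suggests the exponent $d/2$. The true exponent is larger as soon as $d\ge2$. Table 1 compares (2) with the earlier bounds known to us.

| | $d=1,\ q\ge2$ | $d=1,\ 1<q<2$ | $d\ge2,\ q>1$ |
|---|---|---|---|
| previous upper bound | $O(\sqrt{\log m})$ | $O(\log m)$ | none stated |
| previous lower bound | $\Omega(\sqrt{\log m})$ | $\Omega(\sqrt{\log m})$ | $\Omega(\sqrt{\log m})$ |
| this paper | $\Theta(\sqrt{\log m})$ | $\Theta(\sqrt{\log m})$ | $\Theta((\log m)^{d-1/2})$ |

*Table 1: Bounds on $\mathrm{opt}(F_{q,d},m)$. The $O(\log m)$ entry follows from [17] by Hölder's inequality. The other previous bounds follow from [13].*

Faber and Mycielski [9] and Cesa-Bianchi, Long and Warmuth [6] treated smooth functions as linear functions of their derivatives, under the quadratic loss. Geneson and Zhou [10] and Xie [17] studied other powers of the error. The multivariate classes of [10] constrain first-order partial derivatives, and their absolute error grows polynomially in $m$. Attias et al. [1] characterized the optimal error of a general class as a supremum over trees. Doron-Arad, Mehalel and Mossel [8] bounded that supremum by an entropy integral, and showed that their bound is not tight in general.

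Several of our tools come from other areas. The comparison of Gram–Schmidt residuals with widths through determinants comes from greedy approximation [4, 7]. That method essentially settles the case of a single ellipsoid, and our main contribution is the lower bound for the cube. Our adversary freezes coordinates, as do Long's adversary and the discrepancy algorithms of Beck and Fiala [2] and Lovett and Meka [14]. We make freezing affordable by applying Lewis's change of density [12] to subspaces at all scales at once. Finally, (1) is an on-line analogue of the little Grothendieck theorem (see [16]), although we do not use that theorem.

## 2 Definitions

For a class $F$ of real-valued functions on a common domain, define

$$\mathrm{opt}(F,m)=\inf_A\ \sup_{f\in F,\ x_1,\dots,x_m}\ \sum_{t=1}^m|\hat y_t-f(x_t)|.$$

Here $A$ ranges over deterministic learners, with no computational restriction, and $\hat y_t$ is the guess of $A$ on trial $t$.

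For $x\in[0,1]^d$, write $[0,x]=[0,x_1]\times\dots\times[0,x_d]$, and let

$$F_{q,d}=\Big\{x\mapsto\int_{[0,x]}g(s)\,ds\ :\ \|g\|_{L^q([0,1]^d)}\le1\Big\}.$$

These classes shrink as $q$ grows. The class $F_{q,1}$ is the class of [13], normalized by $f(0)=0$.

For $K,X\subseteq\mathbf R^n$, let $\mathrm{opt}(K,X,m)$ be $\mathrm{opt}(F,m)$ for the class $F=\{x\mapsto g\cdot x:g\in K\}$ on the domain $X$. Put $\mathrm{opt}(K,X)=\sup_m\mathrm{opt}(K,X,m)$. The *rank* of $X$ is the dimension of its span.

Inequalities between vectors are read coordinatewise. For $b\ge0$ and $w>0$, define the *box* $Q_b$, the *ellipsoid* $E_w$ and the matrix $D_w$ by

$$Q_b=\{g:|g_i|\le b_i\text{ for all }i\},\qquad E_w=\Big\{g:\sum_iw_ig_i^2\le1\Big\},\qquad D_w=\mathrm{diag}(w_i^{-1/2}).$$

We abbreviate $\mathrm{diag}(b)X$ to $bX$.

Suppose that $X$ is a nonempty bounded set of finite rank in a Hilbert space. Its $k$th *Kolmogorov width* is

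$$\delta_k(X)=\min_{\dim U\le k}\ \sup_{x\in X}\mathrm{dist}(x,U),$$

where $U$ ranges over linear subspaces. The minimum is attained, since it suffices to consider subspaces of the span of $X$. Let $N(X,r)=|\{k\ge0:\delta_k(X)>r\}|$. This is the least dimension of a subspace within distance $r$ of every point of $X$. Define

$$W(X)=\sum_{k\ge0}\delta_k(X)^2,\qquad S(X)=\sum_{j\in\mathbf Z}4^{-j}N(X,2^{-j}).$$

For each $\delta\ge0$, the sum of $4^{-j}$ over those $j$ with $2^{-j}<\delta$ lies between $\delta^2/3$ and $4\delta^2/3$. Hence

$$\tfrac13W(X)\le S(X)\le\tfrac43W(X).\tag{3}$$

For $2\le q\le\infty$, let

$$\Gamma_q(X)=\inf\Big\{\sqrt{W(D_wX)}\ :\ w>0,\ B_q\subseteq E_w\Big\}.$$

When $q=\infty$, the constraint says that $\sum_iw_i\le1$.

We can now state our main results. We have not tried to optimize the constants.

**Theorem 1** *For every nonempty bounded $X\subseteq\mathbf R^n$ and every $2\le q\le\infty$,*

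$$\frac{\Gamma_q(X)}{2700}\ \le\ \mathrm{opt}(B_q,X)\ \le\ \inf_{E_w\supseteq B_q}\mathrm{opt}(E_w,X)\ \le\ 18\,\Gamma_q(X).$$

*The lower bound can be forced within $\mathrm{rank}\,X$ trials, using targets from a single box contained in $B_q$.*

For $1<q<2$, the hardest box inside the ball still determines the error.

**Theorem 2** *For every nonempty bounded $X\subseteq\mathbf R^n$ and every $1<q\le2$,*

$$\frac1{2700}\sup_b\Gamma_\infty(bX)\ \le\ \mathrm{opt}(B_q,X)\ \le\ \frac{36}{q-1}\sup_b\Gamma_\infty(bX),$$

*where $b$ ranges over the positive vectors in $B_q$.*

**Theorem 3** *For every fixed $d\ge1$ and $1<q\le\infty$,*

$$\mathrm{opt}(F_{q,d},m)=\Theta\big((\log m)^{d-1/2}\big).$$

## 3 The upper bounds

Long bounds the error by combining the Cauchy–Schwarz inequality with the entropy of a partition. In the following lemma, $W$ takes the place of the entropy.

**Lemma 4** *Let $x_1,\dots,x_m$ and $u_1,\dots,u_m$ be vectors in a Hilbert space, with $\langle u_t,x_s\rangle=0$ whenever $s<t$. Then*

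$$\sum_t|\langle u_t,x_t\rangle|\le18\Big(\sum_t\|u_t\|^2\Big)^{1/2}\,W(\{x_1,\dots,x_m\})^{1/2}.$$

**Proof:** See Appendix A. □

The next theorem gives the upper bound in Theorem 1.

**Theorem 5** *For every nonempty bounded $X\subseteq\mathbf R^n$ and every $w>0$, we have $\mathrm{opt}(E_w,X)\le18\sqrt{W(D_wX)}$.*

**Proof:** Replacing $x$ by $D_wx$ and $g$ by $D_w^{-1}g$, we may assume that $E_w=B_2$. Let $g_t$ be the shortest vector consistent with the first $t$ trials, and predict $\hat y_t=g_{t-1}\cdot x_t$.

The error on trial $t$ is $|u_t\cdot x_t|$, where $u_t=g_t-g_{t-1}$. The vector $u_t$ is orthogonal to $x_1,\dots,x_{t-1}$. It is therefore orthogonal to $g_{t-1}$, which lies in their span. Thus $\sum_t\|u_t\|^2=\|g_m\|^2\le1$, and Lemma 4 applies. □

For $q<2$ we use trees. An *$F$-tree of depth $m$* assigns to each $\varepsilon\in\{\pm1\}^m$ a function $f_\varepsilon\in F$ and inputs $x_1,\dots,x_m$, subject to two conditions:

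- $x_t$ depends only on $\varepsilon_1,\dots,\varepsilon_{t-1}$, and
- $y_t=f_\varepsilon(x_t)$ depends only on $\varepsilon_1,\dots,\varepsilon_t$.

The *value* of the tree is

$$\mathbf E\sum_t|y_t(\varepsilon_1,\dots,\varepsilon_{t-1},1)-y_t(\varepsilon_1,\dots,\varepsilon_{t-1},-1)|,$$

where $\varepsilon$ is uniformly random. The following is a variant of a result of [1].

**Lemma 6** *If $F$ is nonempty and uniformly bounded, then $\mathrm{opt}(F,m)$ is at most the supremum of the values of $F$-trees of depth $m$.*

**Proof:** See Appendix B. □

We also need Burkholder's square function inequality [5]. It states that, for $1<q\le2$ and any real martingale $M_0,\dots,M_m$,

$$\mathbf E\Big(\sum_{t=1}^m(M_t-M_{t-1})^2\Big)^{q/2}\le(q-1)^{-q}\,\mathbf E|M_m|^q.\tag{4}$$

**Lemma 7** *Let $1<q\le2$, let $\mu$ be a finite measure, and let $X$ be a uniformly bounded set of measurable functions. Write $\langle g,x\rangle=\int gx\,d\mu$. Let $F$ consist of the maps $x\mapsto\langle g,x\rangle$ on $X$ with $\|g\|_{L^q(\mu)}\le1$. Then*

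$$\mathrm{opt}(F,m)\le\frac2{q-1}\sup\sum_{t=1}^m|\langle u_t,x_t\rangle|,$$

*where the supremum is over all $x_t\in X$ and $u_t\in L^q(\mu)$ such that $\langle u_t,x_s\rangle=0$ for $s<t$ and $\|(\sum_tu_t^2)^{1/2}\|_q\le1$.*

**Proof:** Call the supremum $\Lambda$. Fix an $F$-tree, and let $g_\varepsilon$ represent $f_\varepsilon$. Put

$$g_t=\mathbf E(g_\varepsilon\mid\varepsilon_1,\dots,\varepsilon_t),\qquad u_t=g_t-g_{t-1},\qquad\rho=\Big(\sum_tu_t^2\Big)^{1/2}.$$

For $s\le t$ we have $\langle g_t,x_s\rangle=y_s$, while $\langle g_{t-1},x_t\rangle$ is the average of the two possible values of $y_t$. So $\langle u_t,x_s\rangle=0$ for $s<t$, and the value of the tree is $2\,\mathbf E\sum_t|\langle u_t,x_t\rangle|$.

By homogeneity, this value is at most $2\Lambda\,\mathbf E\|\rho\|_q$. Applying (4) at each point of the measure space and integrating gives $\mathbf E\|\rho\|_q^q\le(q-1)^{-q}$. Jensen's inequality and Lemma 6 finish the proof. □

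**Theorem 8** *The upper bound in Theorem 2 holds.*

**Proof:** Apply Lemma 7 with counting measure on $\{1,\dots,n\}$. Take admissible $x_t$ and $u_t$, and let $\rho=(\sum_tu_t^2)^{1/2}$. Given $\eta>0$, choose a positive $b\in B_q$ with $\rho\le(1+\eta)b$.

For $w>0$ with $\sum_iw_i\le1$, put $R=D_w\mathrm{diag}(b)$. Then $(R^{-1}u_t)\cdot(Rx_s)=u_t\cdot x_s$, and

$$\sum_t\|R^{-1}u_t\|^2=\sum_iw_i\rho_i^2/b_i^2\le(1+\eta)^2.$$

By Lemma 4, $\sum_t|u_t\cdot x_t|\le18(1+\eta)\sqrt{W(D_w(bX))}$. Taking the infimum over $w$ bounds the sum by $18(1+\eta)\Gamma_\infty(bX)$. Since $\eta$ is arbitrary, the theorem follows. □

For smooth functions we need a bound on widths that is uniform in the underlying measure.

**Lemma 9** *Let $\nu$ be an absolutely continuous measure on $[0,1]^d$ of mass at most $1$, and let $m\ge2$. If $X\subseteq L^2(\nu)$ consists of the indicators of at most $m$ sets of the form $[0,x]$, then $W(X)\le C_d(\log m)^{2d-1}$, where $C_d$ depends only on $d$.*

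**Proof:** See Appendix C. □

**Theorem 10** *For fixed $d\ge1$ and $1<q\le\infty$, we have $\mathrm{opt}(F_{q,d},m)=O((\log m)^{d-1/2})$.*

**Proof:** Since the classes are nested, we may assume that $q\le2$. Identify an input $x$ with the indicator of $[0,x]$, and apply Lemma 7 with Lebesgue measure.

Given admissible $x_t$ and $u_t$, let $\rho=(\sum_tu_t^2)^{1/2}$ and $d\nu=\rho\,ds$. The mass of $\nu$ is $\|\rho\|_1\le\|\rho\|_q\le1$. Put $v_t=u_t/\rho$, with $v_t=0$ where $\rho=0$. Then

$$\langle v_t,x_s\rangle_{L^2(\nu)}=\langle u_t,x_s\rangle,\qquad\sum_t\|v_t\|_{L^2(\nu)}^2=\|\rho\|_1\le1.$$

Lemmas 4 and 9 give $\sum_t|\langle u_t,x_t\rangle|\le18\sqrt{C_d}\,(\log m)^{d-1/2}$. □

## 4 The lower bounds

We first describe an adversary that succeeds whenever $X$ is approximated by subspaces that put little weight on any one coordinate, relative to the box. We then show that a change of weights always produces this situation.

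**Lemma 11** *Let $X\subseteq\mathbf R^n$ be nonempty and bounded, and let $\beta\ge0$. For each $j\in\mathbf Z$, let $U_j$ be a subspace within distance $2^{-j}$ of every point of $X$, and let $P_j$ be the orthogonal projection onto $U_j$. Suppose that*

$$\sum_{j\in\mathbf Z}4^{-j}(P_j)_{ii}\le\beta_i^2\qquad\text{for all }i.\tag{5}$$

*Then $\mathrm{opt}(Q_\beta,X,\mathrm{rank}\,X)\ge S(X)/300$.*

**Proof:** Fix a learner. The adversary maintains a vector $g$, which is initially $0$. Call coordinate $i$ *frozen* if $|g_i|>\beta_i/2$. At any moment, let $M$ be the diagonal matrix with $0$ at the frozen coordinates and $1$ elsewhere.

A *$j$-move* is a pair $(x,v)\in X\times U_j$ such that

- $\|v\|\le2^{-j-1}$,
- $Mv$ is orthogonal to $g$ and to every input presented so far, and
- $x\cdot Mv\ge4^{-j-1}$.

To make the move, the adversary presents $x$ and receives a guess. It replaces $g$ by whichever of $g\pm Mv$ puts $g\cdot x$ farther from the guess, and it reports the new value of $g\cdot x$. The learner's error is at least $4^{-j-1}$, and the new $g$ agrees with all earlier reports.

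The adversary works in stages, in increasing order of $j$. In stage $j$ it makes $j$-moves until none is available. By (5), $U_j=\{0\}$ for all sufficiently negative $j$, so those stages are empty. Each input presented lies outside the span of its predecessors, so there are at most $\mathrm{rank}\,X$ moves in all.

We check first that $g$ stays in $Q_\beta$. In a $j$-move, (5) gives

$$|v_i|=|P_je_i\cdot v|\le\sqrt{(P_j)_{ii}}\;\|v\|\le\beta_i/2.$$

Only coordinates with $|g_i|\le\beta_i/2$ are changed. Hence $g$ remains in $Q_\beta$, and a frozen coordinate remains frozen. The final $g$ is therefore a legal target.

Let $k_j$ be the number of moves in stage $j$, and put

$$K_j=\sum_{l\le j}k_l,\qquad\Lambda=\sum_j4^{-j}k_j.$$

The total error is at least $\Lambda/4$. Since each step is orthogonal to the current $g$, the final vector satisfies $\|g\|^2\le\Lambda/4$. If $Z$ is the final set of frozen coordinates, it follows that

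$$\sum_{i\in Z}\beta_i^2\le4\|g\|^2\le\Lambda.\tag{6}$$

We claim that a stage can end only if $X$ is close to a subspace of low dimension. Precisely, for every $j$,

$$N(X,2^{2-j})\le2K_j+2\sum_{i\in Z}(P_j)_{ii}.\tag{7}$$

Consider the moment when stage $j$ ends, and write $P=P_j$. Let $H$ be the span of $g$ and the inputs presented so far. Then $\dim H\le2K_j$, since $g=0$ when $K_j=0$. Put $G=PMH\subseteq U_j$. If $v\in U_j$ is orthogonal to $G$, then $Mv$ is orthogonal to $H$.

Choose $x\in X$, and let $p\in U_j$ be the component of $PMx$ orthogonal to $G$. If $\|p\|\ge2^{-j-1}$, then $v=2^{-j-1}p/\|p\|$ satisfies

$$x\cdot Mv=PMx\cdot v=2^{-j-1}\|p\|\ge4^{-j-1},$$

so $(x,v)$ is a $j$-move. No such move exists, and so $\mathrm{dist}(PMx,G)<2^{-j-1}$.

Let $T$ be the restriction of $PMP$ to $U_j$. Since $\|x-Px\|\le2^{-j}$, we obtain

$$\mathrm{dist}(TPx,G)\le\tfrac32\,2^{-j}.\tag{8}$$

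The operator $T$ is symmetric, with eigenvalues in $[0,1]$. Let $L\subseteq U_j$ be spanned by its eigenvectors with eigenvalues below $1/2$. Then

$$\dim L\le2\,\mathrm{tr}\big(P(I-M)P\big)\le2\sum_{i\in Z}P_{ii}.$$

Define $T'$ on $U_j$ to be $0$ on $L$, and to be the inverse of $T$ on the orthogonal complement of $L$. Then $\|T'\|\le2$ and $Px-T'TPx\in L$. By (8),

$$\mathrm{dist}(x,\,L+T'G)\le\|x-Px\|+\mathrm{dist}(T'TPx,\,T'G)\le2^{-j}+3\cdot2^{-j}.$$

The subspace $L+T'G$ does not depend on $x$, so this proves (7).

Now multiply (7) by $4^{2-j}$ and sum over $j$. We have $\sum_j4^{-j}K_j=\frac43\Lambda$. Together with (5) and (6), this gives

$$S(X)\le32\cdot\tfrac43\Lambda+32\sum_{i\in Z}\beta_i^2\le\tfrac{224}3\Lambda.$$

The total error is thus at least $\Lambda/4\ge3S(X)/896\ge S(X)/300$. □

For the next two results, fix $2\le q\le\infty$ and define

$$C=\{(g_1^2,\dots,g_n^2):g\in B_q\},\qquad h(w)=\max_{c\in C}c\cdot w.$$

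Thus $B_q\subseteq E_w$ if and only if $h(w)\le1$. The set $C$ is the nonnegative part of $B_{q/2}$, so it is compact and convex. This is where we use $q\ge2$.

**Lemma 12** *Let $w^0>0$. Let $V_j$, $j\in\mathbf Z$, be subspaces of $\mathbf R^n$, only finitely many of them distinct, with $a=\sum_j4^{-j}\dim V_j<\infty$. Then there are $w\ge w^0$ and a nonnegative $b\in B_q$ such that $h(w)\le h(w^0)+a$ and*

$$\sum_j4^{-j}(P_j)_{ii}\le w_ib_i^2\qquad\text{for all }i,$$

*where $P_j$ is the orthogonal projection onto $D_wV_j$.*

**Proof:** For each nonzero $V_j$, let the columns of $\Phi_j$ be an orthonormal basis of $V_j$. Define

$$\varphi(w)=\sum_{j:\,V_j\ne\{0\}}4^{-j}\ln\det(\Phi_j^{\mathsf T}D_w^2\Phi_j).$$

After equal subspaces are grouped, this is a finite sum of smooth functions of $w>0$. We have $\varphi(w)\ge-a\ln\|w\|_\infty$ and $h(w)\ge\|w\|_\infty$. Hence $h+\varphi$ attains its minimum over $\{w:w\ge w^0\}$. Let $w$ be a minimizer.

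Put $r_i=\sum_j4^{-j}(P_j)_{ii}$, so that $\sum_ir_i=a$. Since

$$P_j=D_w\Phi_j(\Phi_j^{\mathsf T}D_w^2\Phi_j)^{-1}\Phi_j^{\mathsf T}D_w,$$

differentiating gives $\partial\varphi/\partial w_i=-r_i/w_i$.

The subgradients of the convex function $h$ at $w$ are the points $c\in C$ with $c\cdot w=h(w)$. By the first-order optimality condition, one of them satisfies $c_i-r_i/w_i\ge0$ for all $i$, with equality whenever $w_i>w_i^0$.

Set $b_i=\sqrt{c_i}$. Then $b\in B_q$ and $r_i\le w_ib_i^2$. Moreover, each product $c_iw_i$ equals either $c_iw_i^0$ or $r_i$. Therefore

$$h(w)=c\cdot w\le c\cdot w^0+\sum_ir_i\le h(w^0)+a.\qquad\square$$

We now combine the two lemmas.

**Theorem 13** *For every nonempty bounded $X\subseteq\mathbf R^n$ and every $2\le q\le\infty$, there is a box $Q_b\subseteq B_q$ with*

$$\mathrm{opt}(Q_b,X,\mathrm{rank}\,X)\ge\Gamma_q(X)/2700.$$

**Proof:** There is nothing to prove if $\Gamma_q(X)=0$. Otherwise, scale $X$ so that $\Gamma_q(X)=1$. Multiplying $w$ by a positive constant does not change the product $h(w)W(D_wX)$, so

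$$h(w)\,W(D_wX)\ge1\qquad\text{for all }w>0.\tag{9}$$

Choose $w^0$ with $h(w^0)\le1$ and $W(D_{w^0}X)\le3/2$. For each $j$, choose $V_j$ of least dimension such that $D_{w^0}V_j$ is within $2^{-j}$ of every point of $D_{w^0}X$. We have $V_j=\{0\}$ for all sufficiently negative $j$, and we may take $V_j=\mathrm{span}\,X$ for all sufficiently large $j$. By (3), $\sum_j4^{-j}\dim V_j\le2$.

Let $w$ and $b$ be given by Lemma 12. Then $h(w)\le3$, so (9) and (3) yield $S(D_wX)\ge1/9$.

Since $w\ge w^0$, we have $\|D_wz\|\le\|D_{w^0}z\|$ for every $z$. Thus $U_j=D_wV_j$ is within $2^{-j}$ of every point of $D_wX$. Lemma 11 therefore applies to $D_wX$, with $\beta_i=\sqrt{w_i}\,b_i$. The change of variables $(g,x)\mapsto(D_w^{-1}g,D_wx)$ preserves inner products and carries $Q_b$ to $Q_\beta$. Hence

$$\mathrm{opt}(Q_b,X,\mathrm{rank}\,X)=\mathrm{opt}(Q_\beta,D_wX,\mathrm{rank}\,X)\ge\frac1{9\cdot300}.\qquad\square$$

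Theorems 5 and 13 prove Theorem 1. For any $q$ and any positive $b\in B_q$, we also have

$$\mathrm{opt}(B_q,X)\ge\mathrm{opt}(Q_b,X)=\mathrm{opt}(B_\infty,bX)\ge\Gamma_\infty(bX)/2700.$$

With Theorem 8, this proves Theorem 2.

It remains to treat smooth functions. Let $T_p$ be the $p\times p$ matrix with ones on and below the diagonal and zeros above it. Let $X_{p,d}$ be the set of rows of the Kronecker power $(T_p/p)^{\otimes d}$.

**Lemma 14** *For fixed $d$, we have $\Gamma_\infty(X_{p,d})=\Omega((\log p)^{d-1/2})$.*

**Proof:** See Appendix D. □

**Theorem 15** *For fixed $d\ge1$, we have $\mathrm{opt}(F_{\infty,d},m)=\Omega((\log m)^{d-1/2})$.*

**Proof:** Let $p=\lfloor m^{1/d}\rfloor$, and divide $[0,1]^d$ into $n=p^d$ equal cubical cells. Restrict the mixed derivative $g$ to be constant on each cell, and restrict the inputs to $\{1/p,2/p,\dots,1\}^d$.

The vector of values of $f$ at these inputs is $(T_p/p)^{\otimes d}g$, where $g$ ranges over $B_\infty\subseteq\mathbf R^n$. Since $n\le m$, Theorem 13 gives

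$$\mathrm{opt}(F_{\infty,d},m)\ge\mathrm{opt}(B_\infty,X_{p,d},n)\ge\Gamma_\infty(X_{p,d})/2700.$$

Now apply Lemma 14. □

Since $F_{\infty,d}\subseteq F_{q,d}$, Theorems 10 and 15 prove Theorem 3.

Finally, we show that the ranges of $q$ cannot be extended. Enclosing ellipsoids do not determine the error when $q<2$, and inscribed boxes do not determine it when $q=1$.

**Proposition 16** *Let $n\ge2$ be a power of two.*

*(a) If $1\le q<2$, there is a finite $X\subseteq\mathbf R^n$ such that $\mathrm{opt}(B_q,X)\le n^{1-1/q}$, while $\mathrm{opt}(E_w,X)\ge\sqrt n$ for every $E_w\supseteq B_q$.*

*(b) There is a finite $X\subseteq\mathbf R^n$ such that $\mathrm{opt}(B_1,X)\ge\frac12\log_2n$, while $\mathrm{opt}(Q_b,X)=O(\sqrt{\log n})$ uniformly over all $Q_b\subseteq B_1$.*

**Proof:** For (a), let $X$ be the standard basis. A learner that guesses $0$ on new inputs, and repeats known values on old ones, has error at most $\|g\|_1\le n^{1-1/q}$. If $E_w\supseteq B_q$, then every $w_i$ is at most $1$, so $E_w$ contains $\{\pm n^{-1/2}\}^n$. An adversary can then force error $n^{-1/2}$ on each of the $n$ inputs.

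For (b), let $X$ be the set of rows of $T_n$. Take the standard basis vectors as targets, and let the inputs perform a binary search among them. This forces error at least $1/2$ on each of $\log_2n$ trials.

Now suppose that $\sum_ib_i\le1$. Discard the coordinates with $b_i=0$, and set $w_i=1/b_i$, so that $Q_b\subseteq E_w$. The vectors of $D_wX$ have the same inner products as the indicators of the intervals $[0,b_1+\dots+b_i]$ in $L^2[0,1]$. Theorem 5 and Lemma 9, with $d=1$, give the bound. □

## References

[1] I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas. Optimal learners for realizable regression: PAC learning and online learning. *Advances in Neural Information Processing Systems*, 36, 2023.

[2] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

[3] J.L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

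[4] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk. Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis*, 43:1457–1472, 2011.

[5] D.L. Burkholder. Sharp inequalities for martingales and stochastic integrals. *Astérisque*, 157–158:75–94, 1988.

[6] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7:604–619, 1996.

[7] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation*, 37:455–466, 2013.

[8] I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. *Conference on Learning Theory*, 2026. arXiv:2602.19172.

[9] V. Faber and J. Mycielski. Applications of learning theorems. *Fundamenta Informaticae*, 15:145–167, 1991.

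[10] J. Geneson and E. Zhou. Online learning of smooth functions. arXiv:2301.01434, 2023.

[11] D. Kimber and P.M. Long. On-line learning of smooth functions of a single variable. *Theoretical Computer Science*, 148:141–156, 1995.

[12] D.R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

[13] P.M. Long. Improved bounds about on-line learning of smooth functions of a single variable. *Theoretical Computer Science*, 241:25–35, 2000.

[14] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44:1573–1582, 2015.

[15] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020(3):751–780, 2020.

[16] G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49:237–323, 2012.

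[17] W. Xie. Worst-case error bounds for online learning of smooth functions. arXiv:2502.16388, 2025.

## A Proof of Lemma 4

Let $X=\{x_1,\dots,x_m\}$, and let $\sigma_t$ be the distance from $x_t$ to the span of its predecessors. The orthogonality assumption gives $|\langle u_t,x_t\rangle|\le\|u_t\|\sigma_t$. By the Cauchy–Schwarz inequality, it suffices to prove that $\sum_t\sigma_t^2\le18^2\,W(X)$. We work in the span of $X$ and compare volumes, in the manner of [7].

Let $n_l=N(X,2^{-l})$, and choose a subspace $U_l$ of that dimension within $2^{-l}$ of every point of $X$. Put $U'_l=\sum_{i\le l}U_i$, and let $H_l$ be the orthogonal complement of $U'_{l-1}$ in $U'_l$. Then $\dim H_l\le n_l$. For $x\in X$, the component of $x$ orthogonal to $U'_{l-1}$ has norm at most $2^{1-l}$. The same bound therefore holds for its component in $H_l$.

Fix $j$. Let $R$ act as multiplication by $4^{l-j}$ on $H_l$ for each $l<j$, and as the identity on the orthogonal complement of $U'_{j-1}$. For $x\in X$,

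$$\|Rx\|\le2^{1-j}+\sum_{l<j}4^{l-j}2^{1-l}=4\cdot2^{-j}.$$

Let $k_j$ be the number of indices $t$ with $\sigma_t>8\cdot2^{-j}$. Deleting predecessors can only increase the distance to their span. So the corresponding vectors span a parallelepiped of $k_j$-dimensional volume at least $(8\cdot2^{-j})^{k_j}$. Its image under $R$ has volume at most $(4\cdot2^{-j})^{k_j}$.

Since $R$ is symmetric with eigenvalues in $(0,1]$, it multiplies volumes of every dimension by at least $\det R$. Therefore

$$k_j\le\log_2\frac1{\det R}\le2\sum_{l<j}(j-l)\,n_l.$$

Each positive $\sigma_t$ lies in $(8\cdot2^{-j},16\cdot2^{-j}]$ for some $j$. Using $\sum_{s\ge1}s4^{-s}=4/9$ and then (3), we get

$$\sum_t\sigma_t^2\le256\sum_j4^{-j}k_j\le512\cdot\tfrac49\,S(X)\le304\,W(X)\le18^2\,W(X).\qquad\square$$

## B Proof of Lemma 6

Let $\Delta(F,m)$ be the supremum of the values of $F$-trees of depth $m$. It is finite, and $\Delta(F,0)=0$. Fix $\eta>0$. We show by induction on $m$ that a learner can guarantee total error at most $\Delta(F,m)+m\eta$.

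Let $x$ be the first input. For each possible label $y$, put

$$\psi(y)=\Delta(\{f\in F:f(x)=y\},\,m-1).$$

Joining two trees under a root labelled $x$ shows that, for any possible labels $y$ and $y'$,

$$|y-y'|+\tfrac12\big(\psi(y)+\psi(y')\big)\le\Delta(F,m).$$

The learner guesses a possible label $\hat y$ with $\psi(\hat y)\ge\sup\psi-\eta$. Whatever the true label $y$ is, we then have

$$|\hat y-y|+\psi(y)\le\Delta(F,m)+\eta.$$

By induction, the remaining trials cost at most $\psi(y)+(m-1)\eta$. This completes the induction, and letting $\eta\to0$ proves the lemma. □

## C Proof of Lemma 9

We use a weighted form of the range tree decomposition [3].

**Claim 17** *Let $J\ge0$ be an integer, let $\eta>0$, and let $\nu$ be an absolutely continuous measure on $[0,1]^d$ of mass at most $2^J\eta$. There is a family of at most $(J+1)^{d-1}2^J$ sets with the following property. Every set $[0,x]$ is a disjoint union of members of the family and a remainder of measure at most $(J+1)^{d-1}\eta$.*

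**Proof:** We use induction on $d$. For $d=1$, cut $[0,1]$ into $2^J$ intervals of equal measure.

For $d>1$, repeatedly halve the measure by cuts in the last coordinate. At level $l\in\{0,\dots,J\}$, this gives $2^l$ slabs, each of measure at most $2^{J-l}\eta$. For each slab of level $l\ge1$, project its measure onto the first $d-1$ coordinates. Apply the inductive hypothesis with $J-l$ in place of $J$, and lift the resulting sets back to the slab. In total this produces at most $J(J+1)^{d-2}2^J$ sets.

The region $\{s:s_d\le x_d\}$ is a disjoint union of at most $J$ slabs of positive level and a subset of one slab of level $J$. Decompose the part of $[0,x]$ in each of the former slabs by the inductive hypothesis. What remains has measure at most

$$J(J+1)^{d-2}\eta+\eta\le(J+1)^{d-1}\eta.\qquad\square$$

**Proof (of Lemma 9):** Let $k_J=(J+1)^{d-1}2^J$. Apply Claim 17 with $\eta=2^{-J}$, and take the span of the indicators of the resulting sets. This shows that

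$$\delta_k(X)^2\le(J+1)^{d-1}2^{-J}\qquad\text{for all }k\ge k_J.$$

Also $\delta_0(X)\le1$, and $\delta_k(X)=0$ for $k\ge m$. Grouping the indices $k\ge1$ into the ranges $[k_J,k_{J+1})$ gives

$$W(X)\le1+\sum_{J=0}^{\lfloor\log_2m\rfloor}k_{J+1}(J+1)^{d-1}2^{-J}\le1+2\sum_{J=0}^{\lfloor\log_2m\rfloor}(J+2)^{2d-2}.$$

The right-hand side is at most $C_d(\log m)^{2d-1}$. □

## D Proof of Lemma 14

We begin with the singular values of $T_p$, which were also used to bound the discrepancy of axis-parallel boxes in [15].

The matrix $(T_p^{\mathsf T}T_p)^{-1}$ is tridiagonal, with diagonal $(1,2,\dots,2)$ and with $-1$ next to the diagonal. For $l=1,\dots,p$, let $\theta_l=(2l-1)\pi/(2p+1)$. Direct substitution shows that the vector with entries

$$\frac2{\sqrt{2p+1}}\cos\big((i-\tfrac12)\theta_l\big),\qquad i=1,\dots,p,$$

is a unit eigenvector with eigenvalue $4\sin^2(\theta_l/2)$. So the $l$th singular value of $T_p/p$ is at least $1/(p\theta_l)\ge1/(\pi l)$. The corresponding right singular vector has squared entries at most $2/p$.

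Let $G=(T_p/p)^{\otimes d}$ and $n=p^d$, and let $s_1\ge\dots\ge s_n$ be the singular values of $G$. Taking tensor products gives an orthonormal basis of right singular vectors of $G$ whose squared entries are at most $2^d/n$.

Let $\tau_J$ be the number of $d$-tuples of positive integers with product at most $2^J$. The usual harmonic sum estimate gives $\tau_J=\Omega(2^JJ^{d-1})$. If $2^J\le p$, each of these tuples indexes a singular value of $G$. Hence

$$s_k\ge\pi^{-d}2^{-J}\qquad\text{whenever }2^J\le p\text{ and }k\le\tau_J.\tag{10}$$

Now choose any $w>0$ with $\sum_iw_i\le1$. We claim that

$$\delta_k(D_wX_{p,d})^2\ge2^{-d-3}\,k\,s_{4k}^2\qquad\text{for }1\le k\le n/4.\tag{11}$$

At most $2^{-d-2}n$ coordinates have $w_i>2^{d+2}/n$. Let $M$ be the diagonal matrix with $0$ at those coordinates and $1$ elsewhere. Then $D_w^2\succeq2^{-d-2}nM$, where $\succeq$ is the positive semidefinite order.

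Let $\Pi$ be the projection onto the span of the first $4k$ right singular vectors in our basis. Its diagonal entries are at most $4k\cdot2^d/n$, so $\mathrm{tr}(\Pi(I-M)\Pi)\le k$. On the range of $\Pi$, the operator $\Pi M\Pi$ therefore has at most $2k$ eigenvalues below $1/2$. Thus it has at least $2k$ eigenvalues that are $1/2$ or more.

We have $D_wG^{\mathsf T}GD_w\succeq s_{4k}^2D_w\Pi D_w$. The nonzero eigenvalues of $D_w\Pi D_w$ are those of $\Pi D_w^2\Pi$, and

$$\Pi D_w^2\Pi\succeq2^{-d-2}n\,\Pi M\Pi.$$

So $GD_w$ has at least $2k$ singular values whose squares are at least $2^{-d-3}ns_{4k}^2$.

By the Eckart–Young theorem, the squared distances from the $n$ rows of $GD_w$ to any subspace of dimension at most $k$ sum to at least $k\cdot2^{-d-3}ns_{4k}^2$. These rows form the set $D_wX_{p,d}$, and (11) follows.

Finally, (10) and the formula for a geometric sum give

$$s_{4k}^2\ge\tfrac34\,\pi^{-2d}\sum_{J\ge0:\ 2^J\le p,\ \tau_J\ge4k}4^{-J}.$$

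Substitute this into (11), sum over $k$, and exchange the order of summation. For positive constants $c_d$ and $c'_d$ depending only on $d$, we obtain

$$W(D_wX_{p,d})\ \ge\ c_d\sum_{J=2}^{\lfloor\log_2p\rfloor}4^{-J}\sum_{1\le k\le\tau_J/4}k\ \ge\ c'_d\sum_{J=2}^{\lfloor\log_2p\rfloor}J^{2d-2}\ =\ \Omega\big((\log p)^{2d-1}\big).$$

This bound does not depend on $w$, which proves the lemma. □
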